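# Compactness of Subgradients over Generic Translates: A Hausdorff Measure Condition, Sharp in ℓ_p

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a convex function on a Banach space with an equivalent asymptotically uniformly smooth norm of power type $p>1$. Let $K$ be a σ-compact set of σ-finite $(p-1)$-dimensional Hausdorff measure. We prove that, for a residual set of vectors $x$, every bounded sequence of subgradients taken at points converging to a point of $x+K$ has a norm convergent subsequence. For $p=2$, in particular in Hilbert spaces, this covers every rectifiable curve, and along $C^1$ curves the one-sided norm limits exist. On these translates the conclusion of a theorem of Zagrodny thus holds without its domination hypothesis. In $\ell_p$ the gauge $t^{p-1}$ cannot be replaced by any gauge $\phi$ with $\liminf_{t\downarrow0}\phi(t)/t^{p-1}=0$.

**Keywords** Convex functions · Strong convergence of subgradients · Asymptotic uniform smoothness · Hausdorff measure

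**Mathematics Subject Classification** Primary 49J52; Secondary 46G05 · 28A78

## 1 Introduction

Theorems of Attouch type [1], see [2] for recent work, provide *some* strongly convergent sequence of subgradients. So does the description of faces of maximal monotone operators by Nguyen and Khanh [3]. It is harder to control *every* sequence of subgradients along a prescribed path. Giannessi [4] asked whether the gradient of a convex function has a limit along a ray, and proposed the same question for curves and for infinite-dimensional spaces. The limit may fail to exist even in the plane [5], but in finite dimensions bounded sequences of subgradients at least have convergent subsequences.

The closest earlier result in infinite dimensions is due to Zagrodny [6, Theorem 3.1]. He considers a lower semicontinuous convex function $f$ on a Banach space, Lipschitz on a drop with vertex $x$ around a direction $w$, and a sequence $t_i\downarrow0$. His hypothesis (14) asks that difference quotients at the points $x+t_iw$, in a residual set of small directions from a subspace of finite codimension, be dominated by members of a countable family of functions with vanishing lower slope. He concludes that each sequence $x_i^*\in\partial f(x+t_iw)$ has a norm convergent subsequence.

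At a prescribed base point some hypothesis is needed. On $\mathbb R\times\ell_2$, the function
$$f(u,y)=\sup_n\,(2u/n-n^{-2}+y_n)$$
has the subgradient $(2/n,e_n)$ at $(1/n,0)$. We therefore prescribe the path, allow it to be translated, and ask: *how large may a set $K$ be if, for every convex function, Zagrodny's conclusion is to hold at all points of a generic translate of $K$?*

For a singleton and a continuous function, Asplund's theorem on generic Fréchet differentiability [7] applies. The results of Lindenstrauss, Preiss and Tišer [8, 9] give differentiability at almost all points of typical surfaces, and [9] relates the dimension of the surfaces to asymptotic smoothness. In our question the shape of $K$ is fixed and none of its points may be discarded.

Theorem 3.1 shows that σ-finite $(p-1)$-dimensional measure suffices for σ-compact sets in spaces with asymptotic smoothness of power type $p$. When $p=2$ this includes all rectifiable curves, and Theorem 3.2 gives Giannessi's limits, in norm, at every point of a generic translate of any $C^1$ curve. Theorem 4.1 and Corollary 4.1 show that the gauge is optimal in $\ell_p$, in $L_q$ ($1<q<\infty$) and in infinite-dimensional Hilbert spaces.

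Compared with [6], the domination hypothesis disappears, rays are replaced by far more general sets, and on smooth curves whole sequences converge. The price is a condition on the space and a meagre set of excluded translations. In particular, the theorem of [6], which concerns one ray in an arbitrary Banach space, is not a formal consequence of ours.

## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space, $1<p<\infty$ and $s:=p-1$. Open and closed balls are denoted by $\mathbb B(x,r)$ and $\mathbb B[x,r]$, and $\mathbb B_Y$ is the closed unit ball of $Y$. We write $\operatorname{cof}X$ for the family of closed subspaces of finite codimension, and $\partial f(A):=\bigcup_{z\in A}\partial f(z)$. The subdifferential is empty outside the domain of $f$.

A *gauge* is a continuous nondecreasing function $\phi:[0,\infty[\to[0,\infty[$ vanishing exactly at $0$. The corresponding Hausdorff measure is $\mathcal H^\phi$, or $\mathcal H^s$ if $\phi(t)=t^s$.

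Milman's modulus of asymptotic uniform smoothness is
$$\bar\rho(t):=\sup_{\|x\|=1}\ \inf_{Y\in\operatorname{cof}X}\ \sup_{y\in\mathbb B_Y}\|x+ty\|-1 .$$
We call $X$ *$p$-asymptotically smooth* if, in some equivalent norm and for some $c>0$,
$$\bar\rho(t)\le ct^p\quad\text{for all }t>0. \tag{1}$$
Examples are $\ell_p$, Hilbert spaces with $p=2$, $L_q$ with $1<q<\infty$ and $p=\min\{q,2\}$, and $c_0$ with any $p$. Such spaces are Asplund [10, Sect. 2]. Hence $X^*$ has the Radon–Nikodým property, and $L_2(\mu;X)^*=L_2(\mu;X^*)$ for finite measures $\mu$ [11, Theorem IV.1.1].

As in [6], compactness will be obtained by restriction to subspaces of finite codimension.

**Lemma 2.1** *A bounded set $A\subset X^*$ is relatively norm compact if for each $\epsilon>0$ there is $Y\in\operatorname{cof}X$ with $\|x^*|_Y\|\le\epsilon$ for all $x^*\in A$.*

*Proof* We have $\|x^*|_Y\|=\operatorname{dist}(x^*,Y^\perp)$ and $\dim Y^\perp<\infty$, so $A$ is totally bounded. □

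**Lemma 2.2** *Assume (1). For $z\in X$ and $R,t>0$ there is $Y\in\operatorname{cof}X$ such that*
$$\|z+ty\|\le\max\{R,\|z\|\}+2cR^{1-p}t^p\quad\text{for all }y\in\mathbb B_Y .$$

*Proof* By scaling, let $R=1$. Write $z=\|z\|e$ with $\|e\|=1$, and choose $Y$ with $\|\pm e+ty\|\le1+2ct^p$ on $\mathbb B_Y$. If $\|z\|\le1$, then $z$ is a convex combination of $\pm e$. Otherwise use $\|z-e\|=\|z\|-1$. □

We next introduce a set function that measures the cost of a perturbation procedure. Put $\mathbb U:=\mathbb B(0,1/4)$, and let $\mathcal A$ be the set of 1-Lipschitz affine functions $\ell$ on $X$ with $|\ell(0)|\le1$. A *chain* in $U\subset\mathbb U$ is a finite sequence of triples $(a_i,\ell_i,\delta_i)\in U\times\mathcal A\times\,]0,1]$ such that
$$\ell_i(a_i)\ge\ell_l(a_i)+\delta_l\quad\text{whenever }l<i. \tag{2}$$
A *rule* is a map with finite range in $]0,1]$ that prescribes $\delta_i$ as a function of $(a_1,\ell_1,\dots,a_i,\ell_i)$. Its *cost* is the supremum of $\sum_i\delta_i^p$ over all chains in $U$ that obey it. Let $\kappa(U)$ be the infimum of the costs of all rules.

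**Lemma 2.3** *The function $\kappa$ is finitely subadditive. If $\operatorname{diam}U\le d$ with $0<d\le1/3$, then $\kappa(U)\le5\cdot3^pd^s$.*

*Proof* A subsequence of a chain is a chain. For a finite union, assign each $a_i$ to the first set containing it, and apply the rule of each set to its own subsequence.

For the second assertion take $\delta_i=3d$ and fix $a\in U$. By (2), $\ell_{i+1}(a)\ge\ell_i(a)+d$. Since $|\ell_i(a)|\le2$, a chain has at most $5/d$ terms. □

## 3 Relative Compactness of Subgradients over Generic Translates

Lemma 2.3 shows that compact $\mathcal H^s$-null sets have neighbourhoods with arbitrarily small $\kappa$. For sets of positive measure, such as curves when $p=2$, it gives only a finite bound. To make this bound small we use many scales at once.

Let $\nu$ be a measure with full support on a finite set $F\subset X$, and let $\mathcal C_j$ be a partition of $F$. We write $E_jg(a)$ for the $\nu$-mean of $g$ over the cell of $\mathcal C_j$ containing $a$, and $c_j(a)$ for the $\nu$-barycentre of that cell.

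**Lemma 3.1** *Let $X$ be Asplund and let $K\subset X$ be nonempty and compact, with $\mathcal H^s(K)<\infty$. There is $m>0$ such that for every $\theta\in\,]0,1[$ one can find:*

- *a finite set $F\subset K$ and radii $\rho(a)>0$ such that the balls $\mathbb B(a,\rho(a))$, $a\in F$, cover $K$, and the measure $\nu(\{a\}):=\rho(a)^s$ satisfies $\nu(F)\le m$;*
- *finitely many partitions $\mathcal C_j$ of $F$, and numbers $r_{j,C}\ge\operatorname{diam}C$ for $C\in\mathcal C_j$, with $\sum_{C}r_{j,C}^s\le m$ and $\theta^{-1}\max\rho\le r_{j,C}\le\theta$;*
- *weights $\lambda_j\ge0$ with sum one,*

*such that, with $r_j(a):=r_{j,C}$ for $a\in C$ and $v_j(a):=(a-c_j(a))/r_j(a)$,*
$$\int\Big\|\sum_j\lambda_jv_j\Big\|\,d\nu\le\theta. \tag{3}$$

*Proof* For a suitable $m$ and every $n$, the set $K$ has a finite cover by open balls with distinct centres $a\in F_n\subset K$ and radii $\rho_n(a)\le1/n$ such that $\sum_a(4\rho_n(a))^s\le m$. Let $\nu_n(\{a\}):=\rho_n(a)^s$. Passing to a subsequence, we may assume that $\nu_n$ converges weak* to a measure $\mu$ on $K$.

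Enlarge each radius of the $j$th cover by a factor in $[1,2]$ so that the spheres become $\mu$-null. Taking successive differences gives a finite Borel partition $\mathcal C_j$ of $K$ whose cells have $\mu$-null relative boundaries. Let $r_{j,C}$ be four times the original radius of the ball that produced $C$.

If $\mu(C)>0$, let $c_C$ be the $\mu$-barycentre of $C$ and put $\tilde v_j(a):=(a-c_C)/r_{j,C}$ on $C$. On null cells put $\tilde v_j:=0$. Then $\|\tilde v_j\|\le1$, and $\tilde v_j$ has integral zero on each cell. The cells have diameter at most $4/j$, so
$$\int\langle\psi,\tilde v_j\rangle\,d\mu\longrightarrow0$$
for every continuous $\psi:K\to X^*$. These functions are dense in $L_2(\mu;X^*)=L_2(\mu;X)^*$. Hence $\tilde v_j\to0$ weakly in $L_2(\mu;X)$. By Mazur's theorem, some finite convex combination with indices $j\ge4/\theta$ satisfies $\int\|\sum_j\lambda_j\tilde v_j\|\,d\mu<\theta$.

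Fix this combination. The integrand is bounded and $\mu$-almost everywhere continuous, so its $\nu_n$-integrals converge to its $\mu$-integral. For each of the finitely many cells involved, $\nu_n|_C\to\mu|_C$ weak*. Thus $\nu_n(C)\to0$ if $\mu(C)=0$. Otherwise the $\nu_n$-barycentres of $C$ converge to $c_C$, in norm because $K$ is compact.

For large $n$, all the requirements therefore hold with $F=F_n$, $\rho=\rho_n$ and the traces of the partitions on $F$. □

**Lemma 3.2** *Let $X$ be Asplund and let $K\subset\mathbb U$ be compact and of σ-finite $\mathcal H^s$-measure. For every $\tau>0$ there is an open set $U$ with $K\subset U\subset\mathbb U$ and $\kappa(U)<\tau$.*

*Proof* Suppose first that $K\neq\emptyset$ and $\mathcal H^s(K)<\infty$. Fix $\sigma\in\,]0,1/10]$, apply Lemma 3.1 with $\theta:=\sigma^2$, and put $U:=\mathbb U\cap\bigcup_{a\in F}\mathbb B(a,\rho(a))$.

*Step 1: a monotone functional with small range.* Call $C\in\mathcal C_j$ *light* if $\nu(C)<\sigma^{s/2}r_{j,C}^s$. The indicator $\chi_j$ of the union of the light cells satisfies $\int\chi_j\,d\nu\le m\sigma^{s/2}$. Define on $F$
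$$q:=\Big\|\sum_j\lambda_jv_j\Big\|+\sigma\sum_j\lambda_j\chi_j .$$
Let $\mathcal G$ be the convex set of all convex 1-Lipschitz functions $g$ on $X$ with $|g|\le3$ on $F$. For $g\in\mathcal G$ put
$$\Psi(g):=\int qg\,d\nu-\frac12\sum_j\lambda_j\int\frac{(g-E_jg)^2}{r_j}\,d\nu .$$
Since $|g-E_jg|\le r_j\le\theta$, inequality (3) gives
$$|\Psi(g)|\le(3+m)\sigma^2+3m\sigma^{1+s/2}. \tag{4}$$
As $r_j$ is constant on cells, the derivative of $\Psi$ at $g$ in a direction $h$ is $\int D_gh\,d\nu$, where
$$D_g:=q+\sum_j\lambda_j\frac{E_jg-g}{r_j}.$$
Let $\ell\le g$ be affine with slope $x^*\in\mathbb B_{X^*}$. Then $E_j\ell-\ell=-r_j\langle x^*,v_j\rangle$, and the definition of $q$ yields
$$D_g(a)\ge\sum_j\lambda_j\Big[\sigma\chi_j(a)+\frac{E_j(g-\ell)(a)-(g-\ell)(a)}{r_j(a)}\Big]. \tag{5}$$
Choosing $\ell$ to support $g$ at $a$, we get $D_g(a)\ge0$. Consequently $\Psi(g)\le\Psi(g')$ whenever $g\le g'$ in $\mathcal G$.

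*Step 2: the rule.* At stage $i$ put
$$g_i:=\max\{\ell_1+\delta_1,\dots,\ell_{i-1}+\delta_{i-1},\ell_i\},$$
and let $a$ be the first point of $F$, in a fixed order, with $\|a_i-a\|<\rho(a)$.

(A) If some $j$ satisfies $\chi_j(a)=0$ and $E_j(g_i-\ell_i)(a)\le\sigma r_j(a)$, take the first such $j$ and put $\delta_i:=2\sigma r_j(a)$.

(B) Otherwise put $\delta_i:=3\rho(a)$.

Consider a chain obeying this rule, and let $g_i^+:=\max\{g_i,\ell_i+\delta_i\}$. The functions $g_1\le g_1^+\le g_2\le g_2^+\le\cdots$ belong to $\mathcal G$, and $g_i^+-g_i\le\delta_i$.

*Step 3: the cost.* In case (A), let $C$ be the cell of $\mathcal C_j$ containing $a$. It is not light, so
$$\int(g_i^+-g_i)\,d\nu\ge\int_C(\ell_i+\delta_i-g_i)\,d\nu\ge\tfrac12\delta_i\nu(C)\ge2^{-p}\sigma^{-s/2}\delta_i^p .$$
The left-hand sides add up to at most $6m$. The stages of type (A) therefore cost at most $6m2^p\sigma^{s/2}$.

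In case (B), condition (2) gives $g_i(a_i)=\ell_i(a_i)$, whence
$$(g_i-\ell_i)(a)\le2\rho(a)\le2\theta r_j(a)\quad\text{for all }j.$$
It follows that $(g_i^+-g_i)(a)\ge\rho(a)$. Since (A) fails, every bracket in (5), for $g=g_i$ and $\ell=\ell_i$, is at least $\sigma-2\theta$.

Because $0\le g_i^+-g_i\le3\rho(a)$, every $g$ on the segment from $g_i$ to $g_i^+$ satisfies $D_g(a)\ge\sigma-5\theta\ge\sigma/2$. At the other points of $F$ we have $D_g\ge0$. Integration along the segment gives
$$\Psi(g_i^+)-\Psi(g_i)\ge\tfrac12\sigma\rho(a)\nu(\{a\})=\tfrac12\sigma3^{-p}\delta_i^p .$$
By monotonicity and (4), the stages of type (B) cost at most $4\cdot3^p\big((3+m)\sigma+3m\sigma^{s/2}\big)$. Both bounds tend to zero with $\sigma$, which settles the case of finite measure.

*Step 4: σ-finite measure.* By inner regularity, $K$ is the union of an $\mathcal H^s$-null set and countably many compact sets of finite measure. Apply Lemma 2.3 to a fine open cover of the null set, and the case just proved to the compact sets. This covers $K$ by open sets $U_n\subset\mathbb U$ with $\sum_n\kappa(U_n)<\tau$. The union of a finite subcover is the required set. □

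**Theorem 3.1** *Let $X$ be $p$-asymptotically smooth, let $f:X\to\mathbb R\cup\{+\infty\}$ be convex, and let $K\subset X$ be σ-compact and of σ-finite $\mathcal H^{p-1}$-measure. There is a residual set of $x\in X$ with the following property: whenever $z_i\to z\in x+K$ and $x_i^*\in\partial f(z_i)$ is a bounded sequence, $\{x_i^*\}$ has a norm convergent subsequence.*

*In particular, if $K$ is compact and $f$ is finite and continuous, then $\partial f(x+K)$ is norm compact for these $x$.*

*Proof* For $L\in\mathbb N$, let $f_L$ be the supremum of the affine functions that support $f$ at some point and have slope of norm at most $L$, provided there are any. Then $f_L$ is finite, convex and $L$-Lipschitz, and
$$\partial f(z)\cap L\mathbb B_{X^*}\subset\partial f_L(z)\quad\text{for all }z.$$
Countable intersections of residual sets are residual. After renorming and scaling, we may thus assume that (1) holds, $f$ is 1-Lipschitz, and $K\subset\mathbb U$ is compact.

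For $\epsilon>0$, let $G_\epsilon$ be the set of $x$ for which there are an open set $V\supset x+K$ and $Y\in\operatorname{cof}X$ with
$$\|x^*|_Y\|\le\epsilon\quad\text{for all }x^*\in\partial f(V). \tag{6}$$
This set is open. By Lemma 2.1, each $x\in\bigcap_kG_{1/k}$ has the required property: the finitely many terms with $z_i\notin V$ are handled by intersecting $Y$ with their kernels. It remains to show that $G_\epsilon$ is dense.

Suppose that $\mathbb B[x_1,2R]$ misses $G_\epsilon$, where $0<R\le1/4$. We may assume that $f(x_1)=0$. Put $\tau:=(\epsilon R)^p/(2c)$. Lemma 3.2 gives an open set $U\supset K$ and a rule on $U$ of cost less than $\tau$. Let $\Delta$ be the finite range of this rule.

We construct points $x_i\in\mathbb B[x_1,2R]$ inductively. Given $x_i$ and the earlier functionals $x_l^*$, choose $Y_i\in\operatorname{cof}X$ inside $\bigcap_{l<i}\ker x_l^*$ such that Lemma 2.2 holds with $z=x_i-x_1$ and all $t\in\epsilon^{-1}\Delta$. Since $x_i\notin G_\epsilon$, there are
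$$a_i\in U,\qquad x_i^*\in\partial f(x_i+a_i),\qquad y_i\in\mathbb B_{Y_i}\quad\text{with}\quad\langle x_i^*,y_i\rangle=\epsilon .$$
The function $\ell_i(z):=f(x_i+a_i)+\langle x_i^*,z-a_i\rangle$ belongs to $\mathcal A$. Let $\delta_i$ be given by the rule, and put $x_{i+1}:=x_i+\epsilon^{-1}\delta_iy_i$.

For $l<i$, the choice of the subspaces gives $\langle x_l^*,x_i-x_l\rangle=\delta_l$. Hence
$$\ell_i(a_i)=f(x_i+a_i)\ge f(x_l+a_l)+\langle x_l^*,x_i-x_l+a_i-a_l\rangle=\ell_l(a_i)+\delta_l .$$
The triples constructed so far thus form a chain obeying the rule, so $\sum_{l\le i}\delta_l^p<\tau$. Repeated use of Lemma 2.2 gives
$$\|x_{i+1}-x_1\|\le R+2cR^{1-p}\epsilon^{-p}\tau=2R .$$
The construction therefore never stops. This is impossible, since $i(\min\Delta)^p<\tau$ for every $i$.

The last assertion follows because the subdifferential of a continuous convex function is locally bounded and has closed graph. □

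We turn to uniqueness of the limit. Inequality (7) below is the usual monotonicity argument for covering nondifferentiability points by Lipschitz hypersurfaces, compare [12]. The variable $\zeta$ is a rescaled Minty parameter [13].

**Theorem 3.2** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex.*

(i) *Let $X$ be 2-asymptotically smooth and let $\gamma:I\to X$ be a $C^1$ curve on an interval. For a residual set of $x$, the following holds for every $u\in I$ and each choice of sign. All bounded sequences*
$$x_i^*\in\partial f(x+\gamma(u)+t_iw_i),\qquad t_i\downarrow0,\quad w_i\to\pm\gamma'(u),$$
*converge in norm to one and the same limit. This includes bounded sequences $x_i^*\in\partial f(x+\gamma(u\pm t_i))$.*

(ii) *In Theorem 3.1 assume also that $\mathcal H^1(K)=0$, which is automatic for $p<2$. For a residual set of $x$ and every $z\in x+K$, all bounded sequences $x_i^*\in\partial f(z_i)$ with $z_i\to z$ converge in norm to one and the same limit. In particular, $f$ is Fréchet differentiable at each point of $x+K$ where it is finite and continuous.*

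*Proof* As before, we may assume that $f$ is 1-Lipschitz and $K$ is compact. In (i) we take $I$ compact and $K=\gamma(I)$.

Call $(x^*,y^*)$ a *tie over $x$* if both functionals belong to $\partial f(x+a)$ for some $a\in K$. In case (i) we also require that $a=\gamma(u)$ and $\langle x^*-y^*,\gamma'(u)\rangle=0$ for some $u$. We shall show that, for a residual set of $x$, every tie has $x^*=y^*$.

For $h\in X$ and $\alpha<\beta$, let $Z(h,\alpha,\beta)$ be the set of $x$ that admit a tie with $\langle x^*,h\rangle\le\alpha$ and $\langle y^*,h\rangle\ge\beta$. It is closed, by compactness of $K$ and $I$ and weak* compactness of $\mathbb B_{X^*}$. We claim that it is nowhere dense.

Otherwise it contains a segment $x+[0,R]h$ with $R>0$. Choose witnesses $a_\xi,x_\xi^*,y_\xi^*$, and $u_\xi$ in case (i), for each point $x+\xi h$. For $\xi<\xi'$, monotonicity of $\partial f$ gives
$$(\beta-\alpha)(\xi'-\xi)\le\langle x_{\xi'}^*-y_\xi^*,a_{\xi'}-a_\xi\rangle. \tag{7}$$
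In case (ii), this makes $[0,R]$ a Lipschitz image of a subset of $K$, contrary to $\mathcal H^1(K)=0$.

In case (i), let $\omega$ be a positive, nondecreasing, concave modulus of continuity of $\gamma'$. For $n\in\mathbb N$ put $\Lambda:=n\omega(1/n)\ge\omega(1)$. Then $t\omega(t)\le\Lambda(n^{-2}+t^2)$ for all $t\ge0$. Define
$$v_\xi:=\langle x_\xi^*,\gamma'(u_\xi)\rangle=\langle y_\xi^*,\gamma'(u_\xi)\rangle,\qquad\zeta_\xi:=u_\xi+\frac{v_\xi}{3\Lambda}.$$
The numbers $\zeta_\xi$ lie in an interval whose length $D$ does not depend on $n$. So two of the points $0,R/n,\dots,R$, say $\xi<\xi'$, satisfy $|\zeta_{\xi'}-\zeta_\xi|\le D/n$. With $d:=u_{\xi'}-u_\xi$, the right-hand side of (7) is at most
$$(v_{\xi'}-v_\xi)d+2|d|\omega(|d|)\le\Lambda\big(3(\zeta_{\xi'}-\zeta_\xi)d-d^2+2n^{-2}\big)\le\Lambda\big(\tfrac94D^2+2\big)n^{-2}.$$
Thus $(\beta-\alpha)R\le(\frac94D^2+2)\omega(1/n)$, which fails for large $n$. The claim follows.

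Now fix $x_0\in G_\epsilon$, with $V$ and $Y$ as in (6). Choose a finite set $H\subset\mathbb B_X$ with $\max_{h\in H}\langle z^*,h\rangle\ge\|z^*\|/2$ for all $z^*\in Y^\perp$. Suppose that $x+K\subset V$ and that a tie over $x$ has $\|y^*-x^*\|\ge8\epsilon$. The difference $y^*-x^*$ is within $2\epsilon$ of $Y^\perp$, so $\langle y^*-x^*,h\rangle\ge\epsilon$ for some $h\in H$. Hence $x$ lies in one of finitely many sets $Z(h,k\epsilon/2,(k+1)\epsilon/2)$ with $k$ an integer.

As $G_\epsilon$ is dense, the points admitting a tie with $\|y^*-x^*\|\ge8\epsilon$ form a nowhere dense set. Outside a meagre set, therefore, all ties are trivial and Theorem 3.1 applies.

For such $x$, the sequences in the statement are relatively compact. Their cluster points lie in the subdifferential at the limit point. In case (i), monotonicity also shows that they maximize $\langle\cdot,\pm\gamma'(u)\rangle$ on that subdifferential. In both cases any two cluster points form a tie, so they coincide. Fréchet differentiability in (ii) follows from norm continuity at $z$ of a selection of $\partial f$ [14, Proposition 2.8]. □

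**Remark 3.1** On the lines provided by Theorem 3.2(i), Zagrodny's hypothesis itself holds automatically. Let $z$ lie on such a line with direction $w$, let $f$ be Lipschitz on a drop at $z$ around $w$, and let $x^*$ be the limit from the right. In [6, (14)] take $Y=\ker x^*$, $\alpha_i^n=1$ and
$$p_n(t_i,y):=\max\big\{0,\ t_i^{-1}\big(f(z+t_i(w+y))-f(z+t_iw)\big)\big\}.$$
The domination is immediate. For small $y\in Y$ and $y^*\in\partial f(z+t_i(w+y))$ we have $p_n(t_i,y)\le\|y^*-x^*\|\,\|y\|$. Theorem 3.2(i) then gives the limit condition in [6, (11)].

## 4 Sharpness of the Hausdorff Measure Condition

A *tournament* on a set $J$ is a family of sets $W_t\subset J\setminus\{t\}$ such that, for $t\ne l$, exactly one of $l\in W_t$ and $t\in W_l$ holds.

**Lemma 4.1** *There is $C_p>0$ with the following property. For any tournament on a countable set $J$, any $z\in\mathbb B_{\ell_p(J)}$ and any $h>0$, at most $C_ph^{-s}$ indices $t$ satisfy*
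$$|z_t|>h\quad\text{and}\quad\sum_{l\in W_t,\ |z_l|>h}|z_l/2|^p\le|z_t| .$$

*Proof* Let $d=2^kh<1$ with $k\ge0$, and suppose that $n\ge1$ of these indices satisfy $d<|z_t|\le2d$. For one of them, $W_t$ contains at least $(n-1)/2$ of the others. Hence $(n-1)(d/2)^p\le4d$, and $n\le2^{p+3}d^{-s}$. Now sum over $k$. □

The next lemma is a variant of Erdős's probabilistic solution of Schütte's problem [15].

**Lemma 4.2** *Fix $N,n\in\mathbb N$. For all large $M$, a set consisting of $N$ disjoint blocks of $2^{n+2}M$ elements carries a tournament with the following property. For every subset $S$ with $|S|\le n$, each block contains at least $M$ elements $t\notin S$ with $W_t\cap S=\emptyset$.*

*Proof* Orient all pairs independently and uniformly at random. Fix $S$ and a block. The events $W_t\cap S=\emptyset$, $t\notin S$, are independent and have probability at least $2^{-n}$. For large $M$, the expected number of them occurring in the block is at least $2M$. By Chernoff's bound, fewer than $M$ occur with probability at most $e^{-M/4}$. The number of choices of $S$ and of the block is polynomial in $M$, so a union bound finishes the proof. □

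In the construction below, a new coordinate is attached to each member of a dense sequence. This device is familiar from examples of large nondifferentiability sets such as [16].

**Theorem 4.1** *Let $\phi$ be a gauge with $\liminf_{t\downarrow0}\phi(t)/t^{p-1}=0$. There are a compact set $K\subset\ell_p$ with $\mathcal H^\phi(K)=0$ and a continuous convex function $f:\ell_p\to\mathbb R$ such that, for all $x$ in a residual subset of $\mathbb B(0,1/8)$, the set $\partial f(x+K)$ contains an infinite 1-separated subset.*

*Proof* *Step 1: the set.* We build a tree with finite levels $T_j$.Let $T_0$ consist of the root, and put $\lambda_1:=1$ and $r_1:=1/2$. Throughout, $h_j:=\lambda_jr_j/4$ and $\lambda_{j+1}:=h_j$. Given $T_{j-1}$ and $r_j$, put $n_j:=\lceil(8/r_j)^p\rceil$. Choose $0<r_{j+1}\le r_j/2$ so that
$$M_j:=\lfloor2C_ph_{j+1}^{-s}\rfloor+1$$
is large enough for Lemma 4.2 with $N=|T_{j-1}|$ and $n=n_j$, and so that
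$$|T_{j-1}|\,2^{n_j+2}M_j\,\phi(4r_{j+1})\le1/j. \tag{8}$$
This is possible by the assumption on $\phi$, because $M_j$ is asymptotic to a constant multiple of $r_{j+1}^{-s}$ as $r_{j+1}\downarrow0$. Give each node of $T_{j-1}$ a block of $2^{n_j+2}M_j$ children. These children form $T_j$, which we equip with the tournament of Lemma 4.2.

Let $T:=\bigcup_{j\ge1}T_j$ and identify $\ell_p$ with $\ell_p(T)\oplus_p\ell_p$. For a branch $b=(b_j)_{j\ge1}$ put
$$a_b:=\sum_jr_je_{b_j},\qquad K:=\{(a_b,0):b\text{ is a branch}\}.$$
The set $K$ is a continuous image of the compact space of branches. It is covered by $|T_j|$ sets of diameter at most $4r_{j+1}$, so $\mathcal H^\phi(K)=0$ by (8).

*Step 2: the function.* Put $\psi_j(\xi):=(\max\{|\xi|-r_j/8,0\})^p$ and, for $z\in\ell_p(T)$,
$$g_b(z):=\sum_j\Big(\lambda_jz_{b_j}+\sum_{l\in T_j\setminus W_{b_j}}\psi_j(z_l)\Big).$$
This is convex in $z$ and continuous in $b$, and $|g_b(z)|\le2\|z\|+\|z\|^p$. For $t\in T_j$ let $\pi_t(z):=\sum_{l\in W_t}\psi_j(z_l)$. Up to a term independent of $b$, the value $g_b(z)$ equals
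$$\sum_j\big(\lambda_jz_{b_j}-\pi_{b_j}(z)\big). \tag{9}$$
Take a sequence $(b^n)$ of branches of which every branch is a cluster point, and define
$$f_n(z,y):=g_{b^n}(z)+\sum_{l<n}|y_l|^p+|y_n|,\qquad f:=\sup_nf_n .$$
Then
$$f_\infty(z,y):=\limsup_nf_n(z,y)=\max_bg_b(z)+\|y\|^p\le f(z,y).$$
All these functions are convex and bounded on bounded sets, hence continuous.

*Step 3: every small translate of $K$ meets $\{f=f_\infty\}$.* Fix $x=(z,y)\in\mathbb B(0,1/8)$. Call $t\in T_j$ *harmful* if at least one of the following holds:

- $\lambda_jz_t-\pi_t(z)>h_j$;
- $t=b_j^n$ for some $n$ with $|y_n|-\sum_{l\ge n}|y_l|^p>h_j$.

For the first kind, apply Lemma 4.1 with $h=r_j/4\ge h_j$, noting that $\psi_j(\xi)\ge|\xi/2|^p$ when $|\xi|>r_j/4$. For the second kind, apply it to $y$ with $W_n=\{l:l>n\}$ and $h=h_j$. Thus $T_j$ has at most $2C_ph_j^{-s}$ harmful nodes. In particular, $T_{j+1}$ has fewer than $M_j$. There are none in $T_1$, because $h_1=1/8$.

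The set $S_j:=\{t\in T_j:|z_t|>r_j/8\}$ has at most $n_j$ elements. By Lemma 4.2, each node of $T_{j-1}$ has at least $M_j$ children $t\notin S_j$ with $W_t\cap S_j=\emptyset$, and one of these has no harmful child. By induction we obtain a branch $b$ such that, for all $j\ge1$,
$$b_j\notin S_j,\qquad W_{b_j}\cap S_j=\emptyset,\qquad\text{no child of }b_{j-1}\text{ is harmful},$$
where $b_0$ is the root.

Put $\bar z:=z+a_b$ and $\bar x:=(\bar z,y)$. Then $\bar z_{b_j}\ge7r_j/8$ and $\pi_{b_j}(\bar z)=0$. Moreover $\pi_t(\bar z)\ge\pi_t(z)$ for all $t$, since $\psi_j(z_{b_j})=0$.

Suppose that $b^n$ first differs from $b$ at level $j$. Then $b_j^n$ is a child of $b_{j-1}$, so it is not harmful. By (9),
$$g_b(\bar z)-g_{b^n}(\bar z)\ge\tfrac78\lambda_jr_j-h_j-\tfrac18\sum_{i>j}\lambda_i\ge h_j\ge|y_n|-\sum_{l\ge n}|y_l|^p,$$
where we used $\sum_{i>j}\lambda_i\le2h_j$. If $b^n=b$, then $|y_n|-\sum_{l\ge n}|y_l|^p\le h_j$ for all $j$, so this number is nonpositive.

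In both cases $f_n(\bar x)\le g_b(\bar z)+\|y\|^p$. Consequently
$$f(\bar x)=f_\infty(\bar x)=g_b(\bar z)+\|y\|^p. \tag{10}$$

*Step 4: separated subgradients.* Let $O_N$ be the set of $x\in\mathbb B(0,1/8)$ such that
$$f>\max\{f_\infty,f_1,\dots,f_N\}$$
at some point of $x+K$. This set is open.

To see that it is dense in the ball, take $x$, $b$ and $\bar x$ as in Step 3, and a small $\tau\in\,]0,1[$. Put $\bar x_n:=\bar x+\tau(0,e_n)$, and let $n\to\infty$ along a subsequence with $b^n\to b$. By (10),
$$f_n(\bar x_n)\to f(\bar x)+\tau,\qquad f_\infty(\bar x_n)\to f(\bar x)+\tau^p,$$
while $f_l(\bar x_n)=f_l(\bar x)\le f(\bar x)$ for $l\le N<n$. Hence $x+\tau(0,e_n)\in O_N$ for some $n$.

Let $x\in\bigcap_NO_N$. Where $f>f_\infty$, the supremum defining $f$ is attained. So for infinitely many $n$ there is a point of $x+K$ at which $f=f_n$, and there $\partial f_n\subset\partial f$. At that point $f_n$ has a subgradient whose $y$-component has $n$th coordinate $\pm1$ and vanishing later coordinates. These subgradients are 1-separated. □

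**Corollary 4.1** *Let $X$ be $\ell_p$, or an infinite-dimensional Hilbert space with $p=2$, or $L_q[0,1]$ with $1<q<\infty$ and $p=\min\{q,2\}$. For a gauge $\phi$, the following are equivalent.*

(a) *For every continuous convex $f:X\to\mathbb R$ and every compact $K$ with $\mathcal H^\phi(K)<\infty$, the set $\partial f(x+K)$ is norm compact for a residual set of $x$.*

(b) $\liminf_{t\downarrow0}\phi(t)/t^{p-1}>0$.

*Proof* Under (b), finite $\mathcal H^\phi$-measure implies finite $\mathcal H^{p-1}$-measure, and Theorem 3.1 gives (a).

Suppose that (b) fails. Each listed space has a bounded projection $P$ onto an isometric copy of $\ell_p$. For the function $f$ of Theorem 4.1 we have $\partial(f\circ P)(x+K)=P^*\partial f(Px+K)$. Since $P$ is open and $P^*$ is an isomorphic embedding, (a) fails. □

## 5 Conclusions

1. In a $p$-asymptotically smooth space, bounded sequences of subgradients have norm convergent subsequences at all points of a generic translate of any σ-compact set of σ-finite $\mathcal H^{p-1}$-measure. No domination hypothesis is needed; see Theorem 3.1.
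2. For $p=2$ this applies to all rectifiable curves. For continuous convex functions, Giannessi's limit exists in norm at every point of a generic translate of any $C^1$ curve; see Theorem 3.2. For $p<2$ our measure condition admits no nonconstant curve, and nothing is asserted about curves.
3. In $\ell_p$, in $L_q[0,1]$ with $1<q<\infty$, and in infinite-dimensional Hilbert spaces, the admissible Hausdorff gauges are determined exactly; see Corollary 4.1. This does not exclude individual larger sets having the same property.

## References

1. Attouch, H.: Variational Convergence for Functions and Operators. Pitman, Boston (1984)
2. Pérez-Aros, P., Thibault, L., Zagrodny, D.: Convergence of subdifferentials versus convergence of slopes. J. Convex Anal. **33**, 1013–1048 (2026)
3. Nguyen, B.T., Khanh, P.D.: Faces and support functions for the values of maximal monotone operators. arXiv:1911.04892 (2019)
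4. Giannessi, F.: A problem on convex functions. J. Optim. Theory Appl. **59**, 525 (1988)
5. Rockafellar, R.T.: On a special class of convex functions. J. Optim. Theory Appl. **70**, 619–621 (1991)
6. Zagrodny, D.: On the strong convergence of subgradients of convex functions. J. Optim. Theory Appl. **178**, 411–423 (2018)
7. Asplund, E.: Fréchet differentiability of convex functions. Acta Math. **121**, 31–47 (1968)
8. Lindenstrauss, J., Preiss, D.: On Fréchet differentiability of Lipschitz maps between Banach spaces. Ann. Math. **157**, 257–288 (2003)
9. Lindenstrauss, J., Preiss, D., Tišer, J.: Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces. Princeton University Press, Princeton (2012)
10. Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces. Proc. Lond. Math. Soc. **84**, 711–746 (2002)
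11. Diestel, J., Uhl, J.J.: Vector Measures. American Mathematical Society, Providence (1977)
12. Zajíček, L.: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J. **29**, 340–348 (1979)
13. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
14. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Springer, Berlin (1993)
15. Erdős, P.: On a problem in graph theory. Math. Gaz. **47**, 220–223 (1963)
16. Matoušek, J., Matoušková, E.: A highly non-smooth norm on Hilbert space. Israel J. Math. **112**, 1–27 (1999)
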